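\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Tl}{\mathcal{T}_{\mathbb{H}}}
\newcommand{\Tc}{\mathcal{T}_H}
\newcommand{\Fh}{\mathcal{F}_h}
\newcommand{\Ah}{\mathcal{A}_h}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\dg}[1]{\|#1\|_{h,\rho}}
\DeclareMathOperator{\dist}{dist}

\title{Contrast-independent non-overlapping additive Schwarz preconditioners
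for discontinuous Galerkin methods by coefficient-adapted agglomeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condition number of agglomeration-based two-level Schwarz preconditioners can grow with the contrast of the diffusion coefficient inside the coarse elements. We show that a suitable choice of the agglomerates always removes this dependence. We consider the interior penalty discontinuous Galerkin method of degree $p$ on a locally quasi-uniform grid of $N_h$ uniformly star-shaped polytopes, with an arbitrary positive, elementwise constant, scalar coefficient. For $2\le m\le N_h$ there exist subdomains of at most $m$ elements, and a coarse grid of at most $13N_h/m$ agglomerates, for which the piecewise constant coarse space gives a condition number of order at most $p^2m$ in two dimensions and $p^2m\log m$ in three. The constants do not depend on the coefficient. For large $m$ and sufficiently fine Cartesian grids, the order $p^2m$ cannot be improved, in the worst case over the coefficient, by any subdomains of this size and any coarse space of comparable dimension. On such grids in two dimensions we also determine the optimal trade-off between the coarse dimension and the condition number. The upper bounds are existence results: the agglomerates may be irregular or disconnected, and the cost of computing them is not analyzed.
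\end{abstract}

\noindent\textbf{Keywords:} Domain decomposition, agglomeration, high-contrast coefficients, polytopic grids, discontinuous Galerkin methods.

\section{Introduction}\label{sec:intro}

Discontinuous Galerkin (DG) spaces can be defined on elements of essentially any shape~\cite{CDGH}, so that coarse grids may be produced by merging fine elements. This makes the DG framework a natural one for two-level non-overlapping Schwarz methods. Such methods were introduced in~\cite{FK}, analyzed for high polynomial degrees in~\cite{AH,AHS}, and studied with small subdomains and discontinuous coefficients in~\cite{DK}. On polytopic grids, Antonietti, Houston, Pennesi and S\"uli~\cite{AHPS} proved that
\begin{equation}\label{eq:AHPS}
K(P_{ad})\lesssim \max_j\Bigl(\frac{\overline\rho_j}{\underline\rho_j}\Bigr)
\Bigl(\frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h\mathbb H}\Bigr)
\end{equation}
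for nested partitions with regular subdomains and convex coarse elements. Here $h$, $\mathbb H$ and $H$ are the sizes of the fine elements, the subdomains and the coarse elements, $p$ and $q$ are the fine and coarse degrees, and $\overline\rho_j/\underline\rho_j$ is the contrast of the diffusion coefficient $\rho$ in the $j$th coarse element. The first factor disappears if the coarse grid resolves the jumps of $\rho$. When $\rho$ changes from one fine element to the next, however, no regular coarsening resolves them, and the first experiment in~\cite{AHPS} exhibits linear growth with the contrast.

Several remedies are available. Weighted Poincar\'e inequalities remove the contrast if $\rho$ is locally quasi-monotone~\cite{PS}. Spectral coarse spaces~\cite{GE,GenEO} handle every coefficient; see~\cite{FLS} for a recent non-overlapping DG variant. Their dimension is dictated by $\rho$, and may be comparable to the number of faces on the subdomain interfaces. Aggregation methods adapt the coarse grid to the coefficient~\cite{SV}, and can guarantee the quality of each aggregate~\cite{NN}, but then the coarsening ratio cannot be prescribed. The closest result known to us is due to Koutis and Miller~\cite{KM}, who obtain weight-independent preconditioners for planar and bounded-degree graph Laplacians from clusterings with a fixed reduction factor. The forest-based constructions in~\cite{ST,Madry} reduce a graph by any prescribed factor; they concern sparsifiers and cuts, and lose powers of the logarithm of the size of the graph.

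This article addresses a question raised by the freedom of shape in~\cite{AHPS}: \emph{given an arbitrary coefficient and a prescribed coarsening ratio, can the contrast be removed from~\eqref{eq:AHPS} by the choice of the agglomerates alone, and at what price?} Let the grid consist of $N_h$ uniformly star-shaped elements in $\R^d$, with neighbours of comparable size, let $\rho>0$ be constant on each element, and let $2\le m\le N_h$. We show that there are subdomains of at most $m$ elements and a coarse grid with at most $13N_h/m$ elements such that, already for $q=0$,
\begin{equation}\label{eq:main}
K(P_{ad})\lesssim p^2m\quad(d=2),\qquad K(P_{ad})\lesssim p^2m\log m\quad(d=3),
\end{equation}
uniformly in $\rho$; cf.\ Theorem~\ref{thm:main}. The preconditioner is that of~\cite{AHPS}, and no eigenproblems are involved. On Cartesian grids that are fine enough relative to $m$ we prove three lower bounds, in the worst case over $\rho$, which hold for \emph{every} coarse space; cf.\ Theorem~\ref{thm:lower}.
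\begin{itemize}
\item Robustness requires a coarse dimension $\gtrsim N_h/m$.
\item With a coarse dimension $\lesssim N_h/m$ and $m$ large, $K(P_{ad})\gtrsim p^2m$. Thus~\eqref{eq:main} is sharp for $d=2$, and sharp up to the logarithm for $d=3$.
\item If the subdomains are chosen without reference to $\rho$, robustness requires a coarse dimension $\gtrsim N_h/m^{1/d}$.
\end{itemize}
For $d=2$ and the same grids, we further show that the best worst-case condition number attainable with coarse dimension $\beta N_h/m$ is of exact order $p^2m/\beta^2$, provided that $\beta$ lies between a large constant and a small multiple of $\sqrt m$; cf.\ Corollary~\ref{cor:minimax}.

In two dimensions the subdomains minimize a perimeter functional in which larger sets pay a slightly higher price. That no set can profitably be split yields a Poincar\'e inequality with constant $O(m)$. That no sets can profitably be merged yields, together with planarity, a grouping into few coarse elements. The splitting condition is a form of the well-linkedness used in network routing~\cite{Raecke,CKS}, where size-dependent boundary weights also occur~\cite{HHR}. Decompositions of that type usually lose a logarithm. We avoid this loss by letting the required connectivity of a set be proportional to its size.

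Sections~\ref{sec:dg} and~\ref{sec:schwarz} describe the discretization and the preconditioner. Section~\ref{sec:background} states two partitioning theorems for weighted graphs, the first of which is proved in Section~\ref{sec:prelim}. The upper bounds are derived in Section~\ref{sec:cond} and the lower bounds in Section~\ref{sec:lower}. The partitioning theorem needed for $d=3$ is proved in Appendix~\ref{app:general}.

\section{DG method on polytopic grids}\label{sec:dg}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded polytopic domain. The model problem is $-\nabla\cdot(\rho\nabla u)=f$ in $\Omega$, with $u=0$ on $\partial\Omega$. Let $\Th$ be a partition of $\Omega$ into $N_h$ polytopes $\kappa$ of diameter $h_\kappa$, and let $\Fh$ be the set of its faces, subdivided into simplices when $d=3$. The coefficient takes an arbitrary value $\rho_\kappa>0$ on each element. Two elements are \emph{neighbours} if they share a face.

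\begin{assumption}\label{ass:mesh}
There is a $\gamma>0$ such that each $\kappa\in\Th$ is star-shaped with respect to a ball of radius $\gamma h_\kappa$, and $h_{\kappa'}\ge\gamma h_\kappa$ for each neighbour $\kappa'$ of $\kappa$.
\end{assumption}

The grid may thus be graded and may have arbitrarily small faces. By a volume comparison, the number of neighbours of an element is bounded in terms of $\gamma$.

For $p\ge1$, let $V_h$ consist of the functions that are polynomials of total degree at most $p$ on each element. On an interior face shared by $\kappa^\pm$, with outward normals $\mathbf n^\pm$, we put
\[
\jump v:=v^+\mathbf n^++v^-\mathbf n^-,\qquad
\avg{\boldsymbol\tau}_\omega:=\omega\boldsymbol\tau^++(1-\omega)\boldsymbol\tau^-,\qquad
\omega:=\frac{\rho_{\kappa^-}}{\rho_{\kappa^+}+\rho_{\kappa^-}},
\]
and $\langle\cdot\rangle$ denotes the harmonic mean of the two values. On a boundary face, $\jump v:=v\mathbf n$ and both averages are the one-sided value. As in~\cite{AHPS}, the bilinear form is
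\begin{multline*}
\Ah(u,v):=\int_\Omega\rho\nabla_hu\cdot\nabla_hv\,\mathrm d\mathbf x
+\int_{\Fh}\sigma\jump u\cdot\jump v\,\mathrm ds\\
-\int_{\Fh}\bigl(\avg{\rho\nabla_hu}_\omega\cdot\jump v+\avg{\rho\nabla_hv}_\omega\cdot\jump u\bigr)\,\mathrm ds,
\end{multline*}
where $\nabla_h$ is the elementwise gradient and $\sigma:=C_\sigma p^2\langle\rho_\kappa\rangle/\langle h_\kappa\rangle$. The energy norm is
\[
\dg v^2:=\|\sqrt\rho\,\nabla_hv\|_{L^2(\Omega)}^2+\|\sigma^{1/2}\jump v\|_{L^2(\Fh)}^2 .
\]
Constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ depend only on $d$, $\gamma$ and $C_\sigma$.

We need two standard facts. Joining each face of $\kappa$ to the centre of its ball gives non-overlapping simplices of height at least $\gamma h_\kappa$. Hence $\|v\|^2_{L^2(\partial\kappa)}\lesssim p^2h_\kappa^{-1}\|v\|^2_{L^2(\kappa)}$ for $v\in V_h$, and for a sufficiently large $C_\sigma$, which we now fix,
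\begin{equation}\label{eq:equiv}
\Ah(v,v)\eqsim\dg v^2\qquad\forall\,v\in V_h;
\end{equation}
cf.~\cite{CDGH,AHPS}. Moreover, $\sigma\lesssim p^2\rho_\kappa/h_\kappa$ on $\partial\kappa$. The trace and Poincar\'e inequalities on star-shaped domains~\cite{BS} therefore give
\begin{equation}\label{eq:tracePoincare}
\|\sigma^{1/2}(v|_\kappa-\overline v_\kappa)\|^2_{L^2(\partial\kappa)}\lesssim p^2\rho_\kappa\|\nabla v\|^2_{L^2(\kappa)},
\end{equation}
where $\overline v_\kappa$ is the mean of $v$ over $\kappa$.

\section{Non-overlapping additive Schwarz preconditioner}\label{sec:schwarz}

An \emph{agglomerate} is any union of elements of $\Th$. It is \emph{connected} if its elements form a connected set under the neighbour relation. We write $\chi_S$ for the characteristic function of an agglomerate $S$.

\medskip
\textbf{Local solvers.} Let $\Tl=\{\Omega_1,\dots,\Omega_{N_{\mathbb H}}\}$ be a partition of $\Omega$ into agglomerates, called subdomains. The local spaces are $V_i:=\chi_{\Omega_i}V_h$, $i\ge1$.

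\medskip
\textbf{Coarse solver.} Let $V_0$ be a subspace of $V_h$. We call $V_0$ a \emph{polynomial coarse space} if it consists of the piecewise polynomials of degree at most $q$, $0\le q\le p$, on a partition $\Tc$ of $\Omega$ into $N_H$ agglomerates.

\medskip
With $P_i$ denoting the $\Ah$-orthogonal projection onto $V_i$, the additive Schwarz operator is $P_{ad}:=\sum_{i\ge0}P_i$, and $K(P_{ad})$ is its spectral condition number.

A face has at most two sides. Consequently, functions $v_j\in V_h$ supported in non-overlapping agglomerates satisfy
\begin{equation}\label{eq:twosides}
\Bigl\|\sum_jv_j\Bigr\|_{h,\rho}^2\le2\sum_j\dg{v_j}^2 .
\end{equation}
If no two of the agglomerates share a face, the left-hand side equals $\sum_j\dg{v_j}^2$. This observation replaces the usual bound on the number of neighbours of a subdomain.

\begin{lemma}\label{lem:K}
For $v\in V_h$, let
\[
Q(v):=\min_{v_0\in V_0}\Bigl(\dg{v_0}^2+\sum_{i\ge1}\dg{\chi_{\Omega_i}(v-v_0)}^2\Bigr).
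\]
Then $K(P_{ad})\eqsim\max_{v\ne0}Q(v)/\dg v^2$.
\end{lemma}

\begin{proof}
By~\cite[Lemma~2.5]{TW}, $\Ah(P_{ad}^{-1}v,v)$ is the minimum of $\sum_{i\ge0}\Ah(v_i,v_i)$ over all decompositions $v=\sum_{i\ge0}v_i$ with $v_i\in V_i$. Such a decomposition is determined by $v_0$, so~\eqref{eq:equiv} gives $\Ah(P_{ad}^{-1}v,v)\eqsim Q(v)$. By~\eqref{eq:twosides}, $\dg v^2\le4Q(v)$, whence $\lambda_{\max}(P_{ad})\lesssim1$. Also $\lambda_{\max}(P_{ad})\ge\lambda_{\max}(P_1)=1$. The claim follows.
\end{proof}

\section{Analytical background}\label{sec:background}

The choice of the agglomerates will be reduced to a problem on a weighted graph. Let $G$ be a finite connected simple graph with edge weights $w_e>0$ and vertex set $X\cup\{o\}$, where $|X|=N$. The vertex $o$ will represent the Dirichlet boundary. For $x\in\R^X$ we put $x_o:=0$ and
\[
\cE(x):=\sum_{e=\{u,v\}}w_e(x_u-x_v)^2 .
\]
For $S\subset X$, $\cE_S(x)$ is the same sum restricted to the edges with both ends in $S$. We write $w(A,B)$ for the total weight of the edges between disjoint sets $A$ and $B$. The \emph{perimeter} of a nonempty set $S\subset X$ is
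\[
\mu(S):=w\bigl(S,(X\cup\{o\})\setminus S\bigr)>0 .
\]
When $u$ is regarded as a member of a given set $S$, we denote by $\mu_u$ the weight of the edges that join $u$ to vertices outside $S$. Thus $\mu(S)=\sum_{u\in S}\mu_u$.

\begin{definition}\label{def:stable}
Let $\cS$ and $\cD$ be partitions of $X$ such that each member of $\cD$ is a union of members of $\cS$. The pair $(\cS,\cD)$ is \emph{$\Lambda$-stable} if for every $x\in\R^X$ there is a $c\in\R^X$, constant on each member of $\cD$, such that
\begin{equation}\label{eq:stable}
\sum_{S\in\cS}\sum_{u\in S}\mu_u(x_u-c_u)^2\le\Lambda\,\cE(x).
\end{equation}
\end{definition}

The next two theorems hold for arbitrary weights and all integers $2\le m\le N$.

\begin{theorem}\label{thm:planar}
Suppose that $G-o$ is planar. There is a $Cm$-stable pair $(\cS,\cD)$, with an absolute constant $C$, such that
\begin{enumerate}
\item[(a)] each member of $\cS$ is connected and has at most $m$ vertices;
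\item[(b)] $\cD$ consists of at most $12N/m$ connected sets and possibly one further set $D_o$, on which $c$ may be taken to be zero.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
Suppose that each vertex of $X$ has degree at most $\Delta$. There is a $(C_\Delta m\log m)$-stable pair $(\cS,\cD)$, with $C_\Delta$ depending only on $\Delta$, such that each member of $\cS$ is connected and has at most $m$ vertices, and $|\cD|\le3N/m$.
\end{theorem}

We shall also use two classical results.

\begin{theorem}[{\cite[Theorem~2]{LT}}]\label{thm:LT}
Let the $J$ vertices of a planar graph carry nonnegative costs of sum at most one, and let $0<\theta\le1$. One can remove $O(\sqrt{J/\theta})$ vertices so that every remaining connected component has cost at most $\theta$.
\end{theorem}

\begin{theorem}[\cite{Bourgain,LLR}]\label{thm:Bourgain}
For every metric $\dist$ on a set $S$ with $2\le|S|<\infty$, there is a nonnegative combination $\delta$ of the cut semimetrics $|\mathbf 1_A(u)-\mathbf 1_A(v)|$, $A\subset S$, such that $\dist\le\delta\le C\log|S|\,\dist$, with an absolute constant $C$.
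\end{theorem}

\section{Preliminary results}\label{sec:prelim}

This section is devoted to the proof of Theorem~\ref{thm:planar}. For a parameter $0<\eps\le1$ and a nonempty set $S\subset X$ with $|S|\le m$, let
\begin{equation}\label{eq:phi}
\phi(S):=\mu(S)\Bigl(1+\eps\frac{|S|}m\Bigr).
\end{equation}
We call $S$ \emph{indivisible} if $\phi(A)+\phi(B)\ge\phi(S)$ for every partition of $S$ into two nonempty sets $A$, $B$. The first two lemmas do not use planarity.

\begin{lemma}\label{lem:split}
An indivisible set $S$ is connected, and every partition $S=A\cup B$ satisfies
\begin{equation}\label{eq:linked}
w(A,B)\ge\frac{\eps|S|}{3m}\min\{a,b\},\qquad a:=\sum_{u\in A}\mu_u,\quad b:=\sum_{u\in B}\mu_u,
\end{equation}
where $\mu_u$ is taken with respect to $S$.
\end{lemma}

\begin{proof}
Since $\mu(A)=a+w(A,B)$, $\mu(B)=b+w(A,B)$ and $\mu(S)=a+b$, we have
\[
0\le\phi(A)+\phi(B)-\phi(S)=w(A,B)\Bigl(2+\eps\frac{|S|}m\Bigr)-\frac\eps m\bigl(a|B|+b|A|\bigr).
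\]
As $a|B|+b|A|\ge|S|\min\{a,b\}$, this gives~\eqref{eq:linked}. If $w(A,B)=0$, then $a=\mu(A)>0$ and $b=\mu(B)>0$, contrary to~\eqref{eq:linked}.
\end{proof}

Small sets may have very sparse cuts according to~\eqref{eq:linked}. Their size compensates for this exactly.

\begin{lemma}\label{lem:poincare}
Let $S$ be indivisible. For every $x\in\R^X$ there is a $y_S\in\R$ such that
\[
\sum_{u\in S}\mu_u(x_u-y_S)^2\le\frac{3m}\eps\,\cE_S(x).
\]
\end{lemma}

\begin{proof}
Let $y_S$ be a median of $x$ on $S$ with respect to the weights $\mu_u$, and let $g:=(x-y_S)_+$. Denote the positive values of $g$ on $S$ by $t_1<\dots<t_k$, where $k\le|S|$, and put $t_0:=0$ and $A_j:=\{u\in S:g_u\ge t_j\}$. By the Cauchy--Schwarz inequality,
\[
g_u^2\le|S|\sum_{j:\,u\in A_j}(t_j-t_{j-1})^2 .
\]
Each $A_j$, $j\ge1$, carries at most half of $\mu(S)$. Therefore~\eqref{eq:linked} yields
\[
\sum_{u\in S}\mu_ug_u^2\le|S|\sum_{j=1}^k(t_j-t_{j-1})^2\sum_{u\in A_j}\mu_u
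\le\frac{3m}\eps\sum_{j=1}^k(t_j-t_{j-1})^2\,w(A_j,S\setminus A_j).
\]
An edge $\{u,v\}$ in $S$ contributes to the last sum for those $j$ whose increments $t_j-t_{j-1}$ add up to $|g_u-g_v|$. Hence the sum is at most $\cE_S(g)$. The same argument applies to $g':=(y_S-x)_+$, and $\cE_S(g)+\cE_S(g')\le\cE_S(x)$.
\end{proof}

For the remainder of the section, $G-o$ is planar and
\[
\eta:=48^{-2},\qquad\eps:=\eta/6 .
\]
We let $\cS$ minimize $\sum_{S\in\cS}\phi(S)$ among all partitions of $X$ into sets of at most $m$ vertices, and call its members \emph{pieces}. Every piece is indivisible, and hence connected. For $\cU\subset\cS$, let $w_{\rm int}(\cU)$ be the total weight of the edges that join different members of $\cU$.

\begin{lemma}\label{lem:merge}
If the union $U$ of a family $\cU\subset\cS$ has at most $m$ vertices, then
\[
2w_{\rm int}(\cU)\le\eps\sum_{S\in\cU}\mu(S).
\]
\end{lemma}

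\begin{proof}
Let $M:=\sum_{S\in\cU}\mu(S)$, so that $\mu(U)=M-2w_{\rm int}(\cU)$. Replacing $\cU$ by the single set $U$ does not lower the functional. Hence
\[
M\le\sum_{S\in\cU}\phi(S)\le\phi(U)\le(1+\eps)\bigl(M-2w_{\rm int}(\cU)\bigr),
\]
and the claim follows.
\end{proof}

Let $\widehat G$ be the graph on $\cS\cup\{o\}$ obtained by contracting each piece, with edge weights $w(S,S')$. The weighted degree of $S$ in $\widehat G$ is $\mu(S)$. As the pieces are connected, $\widehat G-o$ is a simple planar graph. By repeatedly deleting a vertex of degree at most five, we can orient its edges so that every out-degree is at most five. We call a piece $S$ \emph{large} if
\[
|S|+\sum_{S'\to S}|S'|>m,
\]
and \emph{small} otherwise. The left-hand sides add up to at most $6N$, so the number $\nu_0$ of large pieces satisfies
\begin{equation}\label{eq:nu0}
\nu_0\le6N/m .
\end{equation}
There may be many small pieces, but the next lemma shows that they are only weakly coupled to one another.

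\begin{lemma}\label{lem:weak}
\begin{enumerate}
\item[(a)] Every nonempty family $\cU$ of small pieces has a member $S$ that is joined to the other members of $\cU$ by a total weight of at most $\mu(S)/2$.
\item[(b)] If $z\in\R^{\cS\cup\{o\}}$ vanishes at $o$ and at all large pieces, then
\[
\sum_{\{S,S'\}}w(S,S')\,|z_Sz_{S'}|\le\sqrt\eta\sum_{S\in\cS}\mu(S)z_S^2,
\]
where the first sum runs over the edges of $\widehat G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We assign each edge $S'\to S$ between small pieces to an owner. The owner is $S'$ if $w(S',S)\le\eps\mu(S')$, and $S$ otherwise. A small piece $S$ then owns outgoing edges of total weight at most $5\eps\mu(S)$.

Let $I$ be the set of tails of the incoming edges owned by $S$, and let $W:=\sum_{S'\in I}w(S',S)$. Since $S$ is small, Lemma~\ref{lem:merge} applies to $\{S\}\cup I$ and gives
\[
2W\le\eps\mu(S)+\sum_{S'\in I}\eps\mu(S')\le\eps\mu(S)+W .
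\]
Thus $W\le\eps\mu(S)$, and $S$ owns a total weight of at most $6\eps\mu(S)=\eta\mu(S)$.

It follows that $2w_{\rm int}(\cU)\le2\eta\sum_{S\in\cU}\mu(S)$ for every family $\cU$ of small pieces, whatever its size. Since $2\eta\le1/2$, part~(a) follows by averaging. In part~(b) only edges between small pieces contribute. If $S$ owns the edge $\{S,S'\}$, we use
\[
|z_Sz_{S'}|\le\frac{z_S^2}{2\sqrt\eta}+\frac{\sqrt\eta\,z_{S'}^2}2 .
\]
After multiplication by $w(S,S')$ and summation, each of the two terms contributes at most $\frac12\sqrt\eta\sum_S\mu(S)z_S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
\textbf{Step 1.} [Construction of $\cD$] We group the vertices of $\widehat G$ into clusters, each with one root. Initially, $o$ and every large piece form singleton clusters and are their roots. As long as unassigned pieces remain, we apply Lemma~\ref{lem:weak}(a) to them and obtain a piece $S$ that is joined to the existing clusters by a weight of at least $\mu(S)/2$. There are two cases.
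\begin{itemize}
\item If $S$ is adjacent to at least six clusters other than that of $o$, it becomes the root of a new cluster.
\item Otherwise $S$ is adjacent to at most six clusters in total. We add it to one to which it is joined by a weight of at least $\mu(S)/12$.
\end{itemize}
The members of $\cD$ are the unions of the pieces in the final clusters. The cluster of $o$ yields $D_o$, which is omitted if it is empty. All other members are connected.

\smallskip
\textbf{Step 2.} [Number of clusters] Let $\nu_1$ be the number of clusters created in the first case. Contracting the members of $\cD$ other than $D_o$, and deleting $D_o$ and $o$, gives a simple planar graph with $\nu_0+\nu_1$ vertices. Each new cluster is adjacent to six older ones, so this graph has at least $6\nu_1$ edges. Euler's formula gives $6\nu_1\le3(\nu_0+\nu_1)$. By~\eqref{eq:nu0}, $\nu_0+\nu_1\le2\nu_0\le12N/m$.

\smallskip
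\textbf{Step 3.} [Stability] Given $x$, take $y_S$ from Lemma~\ref{lem:poincare} and put $y_o:=0$. The triangle inequality, applied on each edge of $G$ that leaves a piece, shows that
\begin{equation}\label{eq:quotient}
\begin{aligned}
\widehat\cE(y):=\sum_{\{S,S'\}}w(S,S')(y_S-y_{S'})^2
&\le3\cE(x)+3\sum_{S\in\cS}\sum_{u\in S}\mu_u(x_u-y_S)^2\\
&\le\frac{12m}\eps\,\cE(x).
\end{aligned}
\end{equation}
On each cluster, let $c$ be the value of $y$ at its root; in particular $c=0$ on $D_o$. The difference $z:=y-c$ vanishes at all roots.

For a piece $S$ that is not a root, let $\mathcal N(S)$ be the set of its neighbours in $\widehat G$ that belonged to its cluster when $S$ was added. For $S'\in\mathcal N(S)$ we have $z_S-z_{S'}=y_S-y_{S'}$, and therefore
\[
z_S^2\le(y_S-y_{S'})^2+2|z_Sz_{S'}| .
\]
We multiply by $w(S,S')$ and sum over $S'\in\mathcal N(S)$ and over $S$. Each edge of $\widehat G$ occurs at most once, and $\sum_{S'\in\mathcal N(S)}w(S,S')\ge\mu(S)/12$. Lemma~\ref{lem:weak}(b) thus gives
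\[
\frac1{12}\sum_{S\in\cS}\mu(S)z_S^2\le\widehat\cE(y)+2\sqrt\eta\sum_{S\in\cS}\mu(S)z_S^2 .
\]
Since $2\sqrt\eta=1/24$, we obtain $\sum_S\mu(S)z_S^2\le24\widehat\cE(y)$. Finally, $x_u-c_u=(x_u-y_S)+z_S$ for $u\in S$. By Lemma~\ref{lem:poincare} and~\eqref{eq:quotient}, inequality~\eqref{eq:stable} holds with $\Lambda=(6+576)m/\eps$.
\end{proof}

\section{Condition number estimates}\label{sec:cond}

Throughout this section Assumption~\ref{ass:mesh} is in force. We take $X:=\Th$, join neighbouring elements by an edge, and join $\kappa$ to $o$ if $\kappa$ has a boundary face. The weight of an edge $e$ is
\[
w_e:=p^{-2}\int_{F_e}\sigma\,\mathrm ds,
\]
where $F_e$ is the union of the corresponding faces. The graph $G$ so defined does not depend on $p$. It is connected, the elements have bounded degree, and $G-o$ is planar when $d=2$. We identify subsets of $X$ with agglomerates, and vectors in $\R^X$ with piecewise constant functions.

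\begin{lemma}\label{lem:reduction}
Let $(\cS,\cD)$ be $\Lambda$-stable with $\Lambda\ge1$. Given $v\in V_h$, let $x_\kappa:=\overline v_\kappa$ and let $c$ be as in Definition~\ref{def:stable}. Then
\[
\dg c^2+\sum_{S\in\cS}\dg{\chi_S(v-c)}^2\lesssim p^2\Lambda\dg v^2 .
\]
\end{lemma}

\begin{proof}
Let $T:=\sum_\kappa\|\sigma^{1/2}(v|_\kappa-x_\kappa)\|^2_{L^2(\partial\kappa)}$. By~\eqref{eq:tracePoincare}, $T\lesssim p^2\dg v^2$. Hence
\[
p^2\cE(x)=\|\sigma^{1/2}\jump x\|^2_{L^2(\Fh)}\le2\|\sigma^{1/2}\jump v\|^2_{L^2(\Fh)}+4T\lesssim p^2\dg v^2 .
\]
As $c$ is constant on each $S\in\cS$, it affects $\dg{\chi_S(v-c)}$ only through the faces that have exactly one side in $S$. Writing $v-c=(v-x)+(x-c)$ on those faces and using~\eqref{eq:stable}, we find that
\begin{align*}
\sum_{S\in\cS}\dg{\chi_S(v-c)}^2&\le\dg v^2+2T+2p^2\sum_{S\in\cS}\sum_{\kappa\in S}\mu_\kappa(x_\kappa-c_\kappa)^2\\
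&\lesssim p^2\Lambda\dg v^2 .
\end{align*}
The bound on $\dg c$ follows from $c=v-\sum_S\chi_S(v-c)$ and~\eqref{eq:twosides}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Th$ satisfy Assumption~\ref{ass:mesh}, let $\rho>0$ be constant on each element, and let $2\le m\le N_h$. There exist a partition $\Tl$ into connected subdomains of at most $m$ elements, and a coarse grid $\Tc$ of $N_H\le13N_h/m$ unions of subdomains, with the following property. For all $p\ge1$ and $0\le q\le p$, the polynomial coarse space on $\Tc$ gives
\[
K(P_{ad})\lesssim
\begin{cases}
p^2m,&d=2,\\
p^2m\log m,&d=3.
\end{cases}
\]
For $d=2$, all coarse elements except at most one are connected.
\end{theorem}

\begin{proof}
Take $(\Tl,\Tc):=(\cS,\cD)$ from Theorem~\ref{thm:planar} if $d=2$, and from Theorem~\ref{thm:general} if $d=3$. The function $c$ of Lemma~\ref{lem:reduction} belongs to $V_0$, so $Q(v)\lesssim p^2\Lambda\dg v^2$. Lemma~\ref{lem:K} completes the proof.
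\end{proof}

\begin{corollary}\label{cor:same}
If disconnected agglomerates are admitted, the bounds on $K(P_{ad})$ in Theorem~\ref{thm:main} hold with a single partition $\Tl=\Tc$ into at most $15N_h/m$ agglomerates of at most $m$ elements each.
\end{corollary}

\begin{proof}
Within each member of $\cD$, merge members of $\cS$ as long as the result has at most $m$ elements. At most one set per member of $\cD$ then has $m/2$ elements or fewer. The resulting partition $\cS'$ thus has at most $|\cD|+2N_h/m$ members. Merging does not increase any $\mu_u$, so $(\cS',\cS')$ is $\Lambda$-stable.
\end{proof}

In two dimensions a larger coarse space can be traded for a smaller condition number. To do so we use energy-minimizing extensions, in the spirit of~\cite{DKW}.

\begin{theorem}\label{thm:tradeoff}
Let $d=2$, let $\Th$ and $\rho$ be as in Theorem~\ref{thm:main}, and let $2\le\ell\le m\le N_h$ and $p\ge1$. There exist a partition $\Tl$ into connected subdomains of at most $m$ elements and a subspace $V_0\subset V_h$ such that
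\[
\dim V_0\lesssim\frac{N_h}{\sqrt{\ell m}},\qquad K(P_{ad})\lesssim p^2\ell .
\]
\end{theorem}

\begin{proof}
Let $(\cS,\cD)$ be given by Theorem~\ref{thm:planar} with $\ell$ in place of $m$. The at most $12N_h/\ell$ members of $\cD$ other than $D_o$ form a planar graph under adjacency. Give $D$ the cost $|D|/N_h$ and apply Theorem~\ref{thm:LT} with $\theta=m/N_h$. We obtain a family $\mathcal C\subset\cD$ with $|\mathcal C|\lesssim N_h/\sqrt{\ell m}$, whose removal leaves components of at most $m$ elements. Let $Y$ be the union of $D_o$ and the members of $\mathcal C$. As subdomains we take these components, together with the members of $\cS$ contained in $Y$.

Let $V_0$ consist of the functions in $V_h$ that are constant on each member of $\mathcal C$, vanish on $D_o$, and minimize $\dg\cdot$ among all functions in $V_h$ with the same restriction to $Y$. This is a linear space of dimension $|\mathcal C|$.

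Given $v$, take $c$ from Lemma~\ref{lem:reduction}, with $c=0$ on $D_o$, and let $v_0\in V_0$ agree with $c$ on $Y$. Then $\dg{v_0}\le\dg c$. The function $c-v_0$ is supported in the components, no two of which share a face, and every subdomain is a union of members of $\cS$. Hence~\eqref{eq:twosides} and the observation following it give
\[
\sum_{i\ge1}\dg{\chi_{\Omega_i}(v-v_0)}^2\le4\sum_{S\in\cS}\dg{\chi_S(v-c)}^2+2\dg{c-v_0}^2 .
\]
Lemma~\ref{lem:reduction} now yields $Q(v)\lesssim p^2\ell\dg v^2$, and Lemma~\ref{lem:K} applies.
\end{proof}

\begin{remark}
For constant $\rho$, shape-regular agglomerates, $H=\mathbb H$ and $q=1$, the bound~\eqref{eq:AHPS} is of order $p^2m^{1/d}$. The larger power of $m$ in Theorem~\ref{thm:main} is the price of uniformity in $\rho$, and the next section shows that it must be paid. The constants in our proofs are large and have not been optimized. In Section~\ref{sec:prelim}, minimality is used only against splitting one piece and against merging one piece with some of its neighbours. Any local minimizer for these two moves would therefore serve, but we make no claim about the cost of finding one.
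\end{remark}

\section{Sharpness of the estimates}\label{sec:lower}

In this section $\Omega=(0,1)^d$, and $\Th$ is the uniform grid of $N_h=(2n+1)^d$ cubes of diameter $h$. We fix $p\ge1$ and $1\le m\le n/4$. A partition $\Tl$ is \emph{admissible} if each subdomain has at most $m$ elements; the subdomains need not be connected. We say that $V_0$ has \emph{size at most $N_0$} if either $\dim V_0\le N_0$, or $V_0$ is a polynomial coarse space of any degree $q\le p$ with $N_H\le N_0$. The first alternative includes spectral coarse spaces and the non-nested coarse spaces of~\cite{AHPS}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] For every $L>0$ there is a coefficient $\rho$ such that $K(P_{ad})\ge L$ for all admissible $\Tl$ and all $V_0$ of size at most $c_0N_h/m$.
\item[(b)] For every integer $1\le\ell\le m$ there is a coefficient $\rho$ such that $K(P_{ad})\gtrsim p^2\ell$ for all admissible $\Tl$ and all $V_0$ of size at most $c_0N_h/\sqrt{\ell m}$.
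\item[(c)] For every admissible $\Tl$ and every $L>0$ there is a coefficient $\rho$ such that $K(P_{ad})\ge L$ for all $V_0$ of size at most $c_0N_h/m^{1/d}$.
\end{enumerate}
\end{theorem}

All three parts use coefficients of the same type. Label the cubes by $\{1,\dots,2n+1\}^d$. The $n^d$ cubes whose indices are all even are called \emph{nodes}; note that $N_h\le27n^d$. A cube that shares faces with two nodes is called a \emph{link}. A set $\Gamma$ of links defines a graph on the nodes, and for a function $y$ on the nodes we put $\cE_\Gamma(y):=\sum_{\{a,b\}\in\Gamma}(y_a-y_b)^2$. For $t\ge1$, let
\begin{equation}\label{eq:rho}
\rho:=t\ \text{ on the nodes},\qquad\rho:=1\ \text{ on the links in }\Gamma,\qquad\rho:=1/t\ \text{ elsewhere}.
\end{equation}
Given $\Tl$, a node is \emph{exposed} if it shares a face with a link in $\Gamma$ that lies in a different subdomain. The nodes of a connected subgraph of $\Gamma$ without exposed nodes all lie in one subdomain. Hence, if $\Tl$ is admissible,
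\begin{equation}\label{eq:exposed}
\text{every connected subgraph with more than $m$ nodes has an exposed node.}
\end{equation}

\begin{lemma}\label{lem:lower}
For each $\delta>0$ there is a $t=t(\delta,n,p,d)$ for which the following holds, for all $\Gamma$ and $\Tl$, with $\rho$ given by~\eqref{eq:rho}. Let $a_1,\dots,a_k$ be exposed nodes, and let $y^1,\dots,y^k$ be $[0,1]$-valued functions on the nodes, with disjoint supports, such that $y^j_{a_j}=1$ and $\cE_\Gamma(y^j)\le\delta$. If $V_0$ has size at most $k-1$, then $K(P_{ad})\gtrsim p^2/\delta$.
\end{lemma}

\begin{proof}
For $\alpha\in\R^k$, put $y:=\sum_j\alpha_jy^j$. Let $v\in V_h$ be equal to $y_a$ on each node $a$, to the affine interpolant of the two nodal values on each link in $\Gamma$, and to zero elsewhere. It jumps only across faces of elements with $\rho=1/t$. Since each link meets at most two of the supports, $\cE_\Gamma(y)\le2\delta|\alpha|^2$. For $t\ge p^2N_h/\delta$ we therefore have
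\begin{equation}\label{eq:testenergy}
\dg v^2\lesssim h^{d-2}\bigl(\delta+p^2N_h/t\bigr)|\alpha|^2\lesssim h^{d-2}\delta|\alpha|^2 .
\end{equation}

Choose a face through which $a_j$ is exposed, and let $\tau_j(u)$ be the mean of $u|_{a_j}$ over this face. The face lies on the boundary of the subdomain containing $a_j$, and $\sigma\gtrsim p^2/h$ on it. As $\tau_j(v)=\alpha_j$, every $v_0\in V_0$ satisfies
\begin{equation}\label{eq:testlocal}
\sum_{i\ge1}\dg{\chi_{\Omega_i}(v-v_0)}^2\gtrsim p^2h^{d-2}\sum_{j=1}^k\bigl(\alpha_j-\tau_j(v_0)\bigr)^2 .
\end{equation}
By Lemma~\ref{lem:K} and~\eqref{eq:testenergy}, it suffices to find $\alpha\ne0$ with $Q(v)\gtrsim p^2h^{d-2}|\alpha|^2$.

If $\dim V_0<k$, we choose $\alpha\neq0$ orthogonal to the vectors $(\tau_j(v_0))_j$, $v_0\in V_0$. The sum on the right of~\eqref{eq:testlocal} is then at least $|\alpha|^2$.

If $V_0$ is a polynomial coarse space with $N_H<k$, then two of the nodes, say $a_1$ and $a_2$, lie in the same coarse element. We choose $\alpha:=(1,-1,0,\dots,0)$. By equivalence of norms on polynomials modulo constants, there is a $C_*=C_*(n,p,d)$ such that
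\[
|\tau_1(v_0)-\tau_2(v_0)|\le C_*\|\nabla v_0\|_{L^2(a_1)}\le C_*t^{-1/2}\dg{v_0}\qquad\forall\,v_0\in V_0 .
\]
If the left-hand side is at most $1$, the sum on the right of~\eqref{eq:testlocal} is at least $1/2$. Otherwise $\dg{v_0}^2\ge t/C_*^2$, which is at least $p^2h^{d-2}$ for large $t$. In both cases the required bound follows.
\end{proof}

The three examples below prove the three parts of Theorem~\ref{thm:lower}, with $c_0=10^{-4}$.

\subsection{Example 1: isolated channels}

Let $\Gamma$ consist of disjoint paths of $m+1$ nodes in the first coordinate direction. There is room for
\[
k=\lfloor n/(m+1)\rfloor\,n^{d-1}\ge n^d/(4m)
\]
such paths. For any admissible $\Tl$, each path has an exposed node by~\eqref{eq:exposed}. The indicator function $y^j$ of the $j$th path satisfies $\cE_\Gamma(y^j)=0$. Lemma~\ref{lem:lower} thus applies with every $\delta>0$, which proves part~(a).

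\subsection{Example 2: a brick wall}

Label the nodes by $(i,j)\in\{1,\dots,n\}^2$; for $d=3$, repeat the construction in each of the $n$ layers. Let $\Gamma$ contain all horizontal links, between $(i,j)$ and $(i+1,j)$. Let it contain the vertical link between $(i,j)$ and $(i,j+1)$ if and only if $i\equiv j\ell\pmod{2\ell}$. The \emph{brick} with label $(r,j)$ is the path formed by the nodes $(i,j)$ with $2\ell(r-1)<i\le2\ell r$. Each brick is joined in $\Gamma$ to the bricks to its left and right, above it and below it.

Let $\Tl$ be admissible, and call a brick \emph{marked} if it contains an exposed node. Put $W:=\lceil\sqrt{m/\ell}\,\rceil$, so that $W^2\ell\ge m$ and $W\ell\le2\sqrt{\ell m}\le n/2$. We claim that every block of $W\times W$ bricks contains at least $W/2$ marked bricks. Otherwise, more than $W/2$ of its rows and at least one of its columns contain no marked brick. These form a connected subgraph with more than $W^2\ell\ge m$ nodes, contrary to~\eqref{eq:exposed}.

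There are at least $n^d/(8W^2\ell)$ disjoint blocks. Sort the marked bricks by the residues of $r$ and $j$ modulo $3$. One of the nine classes contains
\[
k\ge\frac19\cdot\frac W2\cdot\frac{n^d}{8W^2\ell}\ge\frac{n^d}{288\sqrt{\ell m}}
\]
bricks. Choose an exposed node $a_s$ in each of them, $s=1,\dots,k$, and put
\[
y^s:=\bigl(1-\dist_\Gamma(\cdot,a_s)/\ell\bigr)_+,
\]
where $\dist_\Gamma$ counts links.

Each node has at most one vertical link, and the vertical links meet a row at columns that are at least $\ell$ apart. A path of at most $\ell$ links therefore uses at most one vertical link. Consequently, the ball of radius $\ell$ about $a_s$ lies within three rows and $2\ell+1$ columns. It contains at most $14\ell$ links, so $\cE_\Gamma(y^s)\le14/\ell$. It also lies within the $3\times3$ array of bricks centred at the brick of $a_s$, so the supports are disjoint. Lemma~\ref{lem:lower} with $\delta=14/\ell$ proves part~(b).

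\subsection{Example 3: subdomains fixed in advance}

This example quantifies the familiar effect of inclusions that cross the interfaces; cf.~\cite{GE}. Let $\Tl$ be admissible, and consider the $dn^{d-1}$ axis-parallel lines of nodes. By the Loomis--Whitney inequality~\cite{LW} and the inequality of arithmetic and geometric means, a set of $s\le m$ nodes meets at least $ds^{1-1/d}\ge dsm^{-1/d}$ of these lines. A line whose nodes lie in $j$ subdomains contains at least $j-1$ links whose end nodes lie in different subdomains. The number of such links is therefore at least
\[
dn^dm^{-1/d}-dn^{d-1}\ge\tfrac12dn^dm^{-1/d}.
\]
Let $\Gamma$ be a maximal set of these links with pairwise distinct end nodes. Each link shares an end node with fewer than $4d$ others, so $k:=|\Gamma|\ge n^dm^{-1/d}/8$. Every link in $\Gamma$ has an exposed end node, and the indicator function $y^j$ of its two end nodes satisfies $\cE_\Gamma(y^j)=0$. Part~(c) follows from Lemma~\ref{lem:lower}. \qed

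\subsection{The optimal condition number}

For large $m$ we may take $\ell=\lfloor(c_0/15)^2m\rfloor$ in Theorem~\ref{thm:lower}(b). This gives a coefficient for which $K(P_{ad})\gtrsim p^2m$ for all admissible subdomains and all coarse spaces of size at most $15N_h/m$. Theorem~\ref{thm:main} and Corollary~\ref{cor:same} are thus of optimal order for $d=2$. As the lower bound also covers $q=p$, the gain $1/q$ in~\eqref{eq:AHPS} has no counterpart that is uniform in $\rho$.

More generally, let
\[
\mathcal K(m,\beta):=\sup_\rho\ \inf_{\Tl,\,V_0}K(P_{ad}),
\]
where the infimum is taken over admissible partitions and all subspaces $V_0\subset V_h$ with $\dim V_0\le\beta N_h/m$.

\begin{corollary}\label{cor:minimax}
Let $d=2$ and $n\ge4m$. There is an absolute constant $C_1$ such that
\[
\mathcal K(m,\beta)=\infty\ \text{ for }\beta\le c_0,\qquad
\mathcal K(m,\beta)\eqsim\frac{p^2m}{\beta^2}\ \text{ for }C_1\le\beta\le c_0\sqrt m .
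\]
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:lower}(a). Let $C_1\ge2$ be a constant for which the dimension bound of Theorem~\ref{thm:tradeoff} holds; it comes from Theorem~\ref{thm:LT} and is absolute. The upper bound follows from Theorem~\ref{thm:tradeoff} with $\ell=\lceil C_1^2m/\beta^2\rceil$, and the lower bound from Theorem~\ref{thm:lower}(b) with $\ell=\lfloor c_0^2m/\beta^2\rfloor$.
\end{proof}

\begin{remark}
The massively parallel choice $\Tl=\Th$ of~\cite{DK,AHPS} corresponds to $m=1$. By Theorem~\ref{thm:lower}(a), it can be robust for all coefficients only if the size of the coarse space is a fixed fraction of $N_h$. We do not know whether the factor $\log m$ in Theorem~\ref{thm:main} is necessary for $d=3$.
\end{remark}

\appendix
\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Here the hidden constants depend only on $\Delta$. Give each edge the length $1/w_e$, let $\dist$ be the shortest-path metric on $X\cup\{o\}$, and let $B(u,s)$ denote its closed balls. If $\pi$ is a path from $u$ to $v$, the Cauchy--Schwarz inequality gives
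\begin{equation}\label{eq:path}
(x_u-x_v)^2\le\operatorname{length}(\pi)\sum_{e=\{u',v'\}\in\pi}w_e(x_{u'}-x_{v'})^2 .
\end{equation}
Let $r(u)$ be the least $s\ge0$ for which $B(u,s)$ contains $o$ or has at least $m$ vertices. The function $r$ is positive on $X$ and $1$-Lipschitz with respect to $\dist$.

\smallskip
\textbf{Step 1.} [A sparse set of centres] We use a greedy selection in the manner of~\cite{MP}. Run through $X$ in order of increasing $r$. Select $u$ if $B(u,r(u))$ avoids $o$ and the corresponding balls of all vertices selected earlier. Let $Z$ consist of $o$ and the selected vertices. The selected balls are disjoint and have at least $m$ vertices each, so
\begin{equation}\label{eq:Z}
|Z|\le N/m+1,\qquad\dist(u,Z)\le2r(u)\quad\forall\,u\in X .
\end{equation}

\textbf{Step 2.} [Region growing] We follow~\cite{LR,GVY}, with a radius that varies from point to point. Let $R\subset X$ be the set of vertices not yet removed, initially $R=X$, and choose $u\in R$. For $0\le s\le r(u)/2$, the set $A_s:=R\cap B(u,s)$ has fewer than $m$ vertices. Put
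\[
g(s):=w\bigl(A_s,(R\cup\{o\})\setminus A_s\bigr),\qquad
\mathcal V(s):=1+\int_0^sg(s')\,\mathrm ds' .
\]
An edge $e$ contributes to $g$ on an interval of length at most $1/w_e$, and it contributes to $\mathcal V(s)$ only if it has an end in $A_s$. Hence
\[
\mathcal V(s)\le1+\Delta|A_s|\le(1+\Delta)|A_s|\le(1+\Delta)m .
\]
Integrating $\mathcal V'/\mathcal V$ over $(0,r(u)/2)$, we find an $s$ in this interval with
\[
r(u)g(s)\le2\log\bigl((1+\Delta)m\bigr)\mathcal V(s)\lesssim|A_s|\log m .
\]
We remove $A:=A_s$ from $R$, record $r_A:=r(u)$ and $g_A:=g(s)$, and repeat. This produces a partition $\mathcal W$ of $X$, with $r_A/2\le r\le3r_A/2$ on each $A\in\mathcal W$.

Suppose that $e=\{v,v'\}$ joins $v\in A$ to $v'\in A'$, where $A$ was removed before $A'$. Then $e$ is counted in $g_A$, and
\[
r_{A'}\le2r(v')\le2r(v)+2/w_e\le3r_A+2/w_e .
\]
The edges from $A$ to $o$ are also counted in $g_A$. Since $G$ has at most $\Delta N$ edges,
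\begin{equation}\label{eq:regions}
\sum_{A\in\mathcal W}r_A\,\mu(A)\le4\sum_{A\in\mathcal W}r_Ag_A+2\Delta N\lesssim N\log m .
\end{equation}

\textbf{Step 3.} [Construction of $\cS$] Take $\eps=1$ in~\eqref{eq:phi}. Starting from $\mathcal W$, split a set in two whenever this strictly lowers the sum of the values of $\phi$. The process ends with a partition $\cS$ into indivisible, and hence connected, sets. For each $A\in\mathcal W$,
\begin{equation}\label{eq:doubling}
\sum_{S\in\cS,\ S\subset A}\mu(S)\le\phi(A)\le2\mu(A).
\end{equation}

We claim that each $S\in\cS$ has a vertex $u_S$ such that
\begin{equation}\label{eq:centre}
\sum_{v\in S}\mu_v(x_v-x_{u_S})^2\lesssim m\log m\ \cE_S(x)\qquad\forall\,x\in\R^X .
\end{equation}
This is trivial if $|S|=1$. Otherwise, let $\dist_S$ be the shortest-path metric of the subgraph induced by $S$. Since $\min\{a,b\}\ge ab/\mu(S)$, inequality~\eqref{eq:linked} shows that every cut semimetric $\delta$ on $S$ satisfies
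\[
\frac1{\mu(S)}\sum_{\{u,v\}\subset S}\mu_u\mu_v\,\delta(u,v)\le\frac{3m}{|S|}\sum_{e=\{u,v\}\subset S}w_e\,\delta(u,v).
\]
By linearity the same holds for the combination $\delta$ that Theorem~\ref{thm:Bourgain} associates with $\dist_S$; this is the argument of~\cite{LLR}. There are at most $\Delta|S|/2$ edges $e=\{u,v\}$ in $S$, and $w_e\dist_S(u,v)\le1$ for each of them. Thus
\[
\sum_{u\in S}\frac{\mu_u}{\mu(S)}\sum_{v\in S}\mu_v\dist_S(u,v)\lesssim m\log m .
\]
We take for $u_S$ a minimizer of the inner sum, and~\eqref{eq:centre} follows from~\eqref{eq:path}.

\smallskip
\textbf{Step 4.} [Construction of $\cD$] Give the vertex $u_S$ the load $\lambda(u_S):=\mu(S)\dist(u_S,Z)$, and give all other vertices the load zero. If $S\subset A\in\mathcal W$, then $\dist(u_S,Z)\le3r_A$ by~\eqref{eq:Z}. By~\eqref{eq:regions} and~\eqref{eq:doubling}, the total load is at most $\tau N/m$ for some $0<\tau\lesssim m\log m$.

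Consider a forest of shortest paths to $Z$, rooted at $Z$. We cut it by a bottom-up rule, as in~\cite{ST}. Proceeding from the leaves, define for $v\notin Z$
\[
b(v):=\lambda(v)+\sum_{v'\text{ an unmarked child of }v}b(v'),
\]
and mark $v$ if $b(v)>\tau$. The marked vertices account for disjoint loads that exceed $\tau$, so there are at most $N/m$ of them. Let $Z'$ consist of $Z$ and the marked vertices, and let $z(u)$ be the first vertex of $Z'$ on the forest path from $u$ to $Z$. We define $\cD$ by merging all $S\in\cS$ that have the same $z(u_S)$. Then $|\cD|\le|Z'|\le2N/m+1\le3N/m$.

\smallskip
\textbf{Step 5.} [Stability] Given $x$, put $c:=x_{z(u_S)}$ on $S$. Deleting $Z'$ splits the forest into subtrees, each of load at most $\tau$. With each subtree we associate its edges and the edge from its top vertex to $Z'$; these edge sets are disjoint. If $u_S\notin Z'$, the path from $u_S$ to $z(u_S)$ lies in the edge set of the subtree of $u_S$ and has length at most $\dist(u_S,Z)$. Hence~\eqref{eq:path} gives
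\[
\sum_{S\in\cS}\mu(S)\bigl(x_{u_S}-x_{z(u_S)}\bigr)^2\le\tau\,\cE(x).
\]
Together with~\eqref{eq:centre} and the triangle inequality, this proves~\eqref{eq:stable} with $\Lambda\lesssim m\log m$. \qed

\begin{thebibliography}{99}\small

\bibitem{AH} P.~F. Antonietti and P.~Houston. A class of domain decomposition preconditioners for $hp$-discontinuous Galerkin finite element methods. \emph{J. Sci. Comput.}, 46:124--149, 2011.

\bibitem{AHPS} P.~F. Antonietti, P.~Houston, G.~Pennesi, and E.~S\"uli. An agglomeration-based massively parallel non-overlapping additive Schwarz preconditioner for high-order discontinuous Galerkin methods on polytopic grids. \emph{Math. Comp.}, 89:2047--2083, 2020. arXiv:1903.11357.

\bibitem{AHS} P.~F. Antonietti, P.~Houston, and I.~Smears. A note on optimal spectral bounds for nonoverlapping domain decomposition preconditioners for $hp$-version discontinuous Galerkin methods. \emph{Int. J. Numer. Anal. Model.}, 13:513--524, 2016.

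\bibitem{Bourgain} J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.}, 52:46--52, 1985.

\bibitem{BS} S.~C. Brenner and L.-Y. Sung. Virtual element methods on meshes with small edges or faces. \emph{Math. Models Methods Appl. Sci.}, 28:1291--1336, 2018.

\bibitem{CDGH} A.~Cangiani, Z.~Dong, E.~H. Georgoulis, and P.~Houston. \emph{$hp$-Version Discontinuous Galerkin Methods on Polygonal and Polyhedral Meshes}. Springer, 2017.

\bibitem{CKS} C.~Chekuri, S.~Khanna, and F.~B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. In \emph{Proc. 37th ACM STOC}, 2005.

\bibitem{DKW} C.~R. Dohrmann, A.~Klawonn, and O.~B. Widlund. Domain decomposition for less regular subdomains: overlapping Schwarz in two dimensions. \emph{SIAM J. Numer. Anal.}, 46:2153--2168, 2008.

\bibitem{DK} M.~Dryja and P.~Krzy\.zanowski. A massively parallel nonoverlapping additive Schwarz method for discontinuous Galerkin discretization of elliptic problems. \emph{Numer. Math.}, 132:347--367, 2016.

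\bibitem{FLS} M.~S. Fabien, S.~Liu, and M.~Sarkis. A nonoverlapping spectral additive Schwarz method for interior penalty discontinuous Galerkin discretizations of anisotropic elliptic problems. arXiv:2609.30639, 2026.

\bibitem{FK} X.~Feng and O.~A. Karakashian. Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems. \emph{SIAM J. Numer. Anal.}, 39:1343--1365, 2001.

\bibitem{GE} J.~Galvis and Y.~Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. \emph{Multiscale Model. Simul.}, 8:1461--1483, 2010.

\bibitem{GVY} N.~Garg, V.~V. Vazirani, and M.~Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. \emph{SIAM J. Comput.}, 25:235--251, 1996.

\bibitem{HHR} C.~Harrelson, K.~Hildrum, and S.~Rao. A polynomial-time tree decomposition to minimize congestion. In \emph{Proc. 15th ACM SPAA}, 2003.

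\bibitem{KM} I.~Koutis and G.~L. Miller. Graph partitioning into isolated, high conductance clusters: theory, computation and applications to preconditioning. In \emph{Proc. 20th ACM SPAA}, 2008.

\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46:787--832, 1999.

\bibitem{LLR} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15:215--245, 1995.

\bibitem{LT} R.~J. Lipton and R.~E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.}, 9:615--627, 1980.

\bibitem{LW} L.~H. Loomis and H.~Whitney. An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.}, 55:961--962, 1949.

\bibitem{Madry} A.~Madry. Fast approximation algorithms for cut-based problems in undirected graphs. In \emph{Proc. 51st IEEE FOCS}, 2010. arXiv:1008.1975.

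\bibitem{MP} R.~R. Mettu and C.~G. Plaxton. The online median problem. \emph{SIAM J. Comput.}, 32:816--832, 2003.

\bibitem{NN} A.~Napov and Y.~Notay. An algebraic multigrid method with guaranteed convergence rate. \emph{SIAM J. Sci. Comput.}, 34:A1079--A1109, 2012.

\bibitem{PS} C.~Pechstein and R.~Scheichl. Weighted Poincar\'e inequalities. \emph{IMA J. Numer. Anal.}, 33:652--686, 2013.

\bibitem{Raecke} H.~R\"acke. Minimizing congestion in general networks. In \emph{Proc. 43rd IEEE FOCS}, 2002.

\bibitem{SV} R.~Scheichl and E.~Vainikko. Additive Schwarz with aggregation-based coarsening for elliptic problems with highly variable coefficients. \emph{Computing}, 80:319--343, 2007.

\bibitem{ST} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35:835--885, 2014.

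\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. \emph{Numer. Math.}, 126:741--770, 2014.

\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\end{thebibliography}
\end{document}
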